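# Recomputing the Eigenvalue Halves the Exponent: Branch-and-Bound for k-Sparse Ridge Regression on Square Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

OKRidge certifies solutions of $k$-sparse ridge regression with a bound built from the smallest eigenvalue of the Gram matrix, computed once at the root. We determine how much recomputing it at every node can gain. We consider Gaussian designs with well-conditioned covariance, $p$ features, $p\pm c\sqrt p$ samples, and $k\le\sqrt p$. The ridge penalty is small, the signal-to-noise ratio (SNR) is fixed, and the gap tolerance is a positive constant below $1/\mathrm{SNR}$.

With the root eigenvalue, every tree that branches on single features has $\binom pk^{1-o(1)}$ leaves or more. With recomputation, the smallest such tree has $\binom pk^{1/2+o(1)}$ leaves. The exponent $1/2$ cannot be improved by the optimal perspective relaxation, or by exactly convexifying positive semidefinite blocks of up to $c\sqrt p/\log p$ variables. If recomputation is combined with branching on groups of features, $k+1$ bound evaluations suffice for $k\le cp^{1/3}$. All results hold with high probability.

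## 1 Introduction

We study how many nodes branch-and-bound (BnB) needs to certify a solution of

$$\min_\beta\ \|y-X\beta\|^2+\lambda_2\|\beta\|^2\quad\text{subject to}\quad\|\beta\|_0\le k,\tag{1}$$

where $X\in\mathbb R^{n\times p}$. The OKRidge solver of Liu, Rosen, Zhong and Rudin [15] moves the curvature $\lambda_{\min}(X^TX)$ into the ridge term and then takes the perspective relaxation. On their Gaussian benchmarks this is very effective when $n$ is well above $p$. At $n=p=3000$, however, they report gaps above 19% after an hour.

Their paper points to two stronger bounds. One recomputes the eigenvalue at each node, since excluding features can only raise it. The other is the optimal perspective relaxation [8, 22], which extracts the best diagonal matrix by semidefinite programming. Both are set aside because of their cost per node. We ask how much they would help if that cost were ignored.

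We answer this for the random model behind the benchmark, under the assumptions in the abstract. Our contributions are:

(1) We prove that OKRidge's bounds require nearly exhaustive search under every rule for branching on single features.

(2) We determine the smallest tree under recomputation, up to a factor $e^{O(k)}$. For fixed $k$, it shrinks from $\Theta(p^k)$ to $\Theta(p^{k/2})$ leaves. The lower bound covers a large family of relaxations, each re-optimized at every node.

(3) We show that branching on groups removes the remaining barrier. Certificates then have polynomial size up to $k\approx p^{1/3}$, and this threshold is tight up to logarithmic factors.

The table gives the smallest certificate sizes, with $\ell=\min\{k,\log p\}$. The last column omits factors between $1$ and $O(k\log p)$.

| | Single-feature branching | Arbitrary covers by nodes |
|---|---|---|
| Root eigenvalue | $e^{-O(k)}\binom pk$ | $e^{\Theta(k)}$ |
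| Recomputed eigenvalue, or optimal perspective | $e^{\pm O(k)}\big(\frac{p}{k\ell}\big)^{k/2}$ | $e^{\Theta(k^{3/2}/\sqrt p)}$ |

To our knowledge, these are the first tight tree-size bounds for extracting curvature afresh at each node in sparse regression.

## 2 Preliminary: Node Bounds and the Random Model

Related work is discussed in Appendix A. Put $G=X^TX+\lambda_2\mathbf I$. As in [15], we drop the constant from (1) and write $\mathcal L(\beta)=\beta^TG\beta-2y^TX\beta$. Its $k$-sparse minimum is $\mathcal L^*\le0$.

A *node* is a pair of disjoint sets $I,E\subseteq[p]$ of selected and excluded features, with $|I|\le k$. We always write

$$F=[p]\setminus E,\qquad j=k-|I|,\qquad \lambda_F=\lambda_{\min}(X_F^TX_F).$$

The feasible set $\mathcal M$ of the node consists of the pairs $(\beta,z)$ with $z\in\{0,1\}^p$, $\sum_iz_i\le k$, $z_I=1$, $z_E=0$ and $(1-z_i)\beta_i=0$ for all $i$.

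**Eigen-perspective bounds.** Relax $z$ to $[0,1]^p$, keep its linear constraints, and set

$$h_\lambda=\min_{\beta,z}\ \mathcal L(\beta)+(\lambda+\lambda_2)\sum_i\Big(\frac{\beta_i^2}{z_i}-\beta_i^2\Big).\tag{2}$$

Here $0/0=0$, and $a/0=\infty$ for $a>0$. We write $h_{\rm root}$ when $\lambda=\lambda_{[p]}$ and $h_{\rm node}$ when $\lambda=\lambda_F$. OKRidge's ADMM routine approximates $h_{\rm root}$ from below.

**The fast bound.** Let $\hat\gamma$ minimize $\mathcal L$ over vectors supported on $F$. Sum $\hat\gamma_i^2$ over $F\setminus I$, omitting the $j$ largest terms. The bound $h_{\rm fast}$ is $\mathcal L(\hat\gamma)$ plus $\lambda_F+\lambda_2$ times this sum. It is the one-solve bound of [15], strengthened by recomputation.

**Block bounds.** An *$r$-block decomposition* writes a matrix as $R+\sum_aG_a$, where all terms are positive semidefinite and each $G_a$ involves at most $r$ coordinates. Blocks may overlap. Let $\varphi_a(\beta,z)$ be the closed convex envelope of $\beta^TG_a\beta$ on $\mathcal M$. The decomposition gives the bound

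$$\inf_{(\beta,z)\in\overline{\rm conv}\,\mathcal M}\ \beta^TR\beta-2y^TX\beta+\sum_a\varphi_a(\beta,z).\tag{3}$$

Let $h^r_{\rm root}$ be the supremum of (3) over decompositions of $G$. Let $h^r_{\rm node}$ be the supremum over decompositions of the principal submatrix $G_F$. Then $h^r_{\rm root}\ge h_{\rm root}$ and $h^r_{\rm node}\ge h_{\rm node}$. The bound $h^1_{\rm node}$ is at least the optimal perspective bound of the node. Larger $r$ covers decompositions into $2\times2$ pieces [10] and into rank-one pieces on $r$ variables [1].

**Certificates.** Fix a relative gap tolerance $\tau$. A node is *closed* for a bound $h$ if $j=0$ or $h\ge(1+\tau)\mathcal L^*$. Otherwise it is *open*. This is the usual gap test with an optimal incumbent.

A *search tree* starts at $I=E=\emptyset$, splits each internal node by selecting or excluding one feature, and has only closed leaves. Let $N(h)$ be the least number of leaves in a search tree.

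A *cover* is a family of closed nodes such that every $k$-set $S$ satisfies $I\subseteq S\subseteq F$ for some member. Let $\mathrm{Cov}(h)\le N(h)$ be the least size of a cover. Trees and covers may depend on the data in any way.

**The model.** Fix $\kappa\ge1$, $s>0$ and $0<\tau<1/s$.

- The rows of $X$ are independent $\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
- The response is $y=X\beta^*+\xi$, with independent noise $\xi\sim\mathcal N(0,\mathbf I_n)$. The vector $\beta^*$ is $k$-sparse, and the SNR is $\beta^{*T}\Sigma\beta^*=s$.
- The parameters satisfy $p/2\le n\le2p$, $1\le k\le\sqrt p$ and $0<\lambda_2\le c$.

The letters $c\le1$ and $C$ denote small and large positive constants that depend only on $\kappa,s,\tau$. The design is *square* if $|n-p|\le c\sqrt p$. "With high probability" (w.h.p.) refers to $p\to\infty$.

## 3 Methodology

We first find how many exclusions it takes to close a node, and then count nodes. The proofs are in Appendix C.

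### 3.1 Lower Bound Calculation

#### How Much Curvature Can Be Extracted

For a block decomposition, let $D_i=\sum_a(G_a)_{ii}$. The following theorem limits these quantities at all shallow nodes simultaneously.

**Theorem 3.1.** *Let $d$ be an integer with $\max\{n-p,\ Cr\log p\}\le d\le p/4$. With probability at least $1-Ce^{-cd}$, every $E$ with $|E|\le d/4$ has a superset $E^*$ with $|E^*|\le d/2$ such that all $r$-block decompositions of $G_F$ satisfy*

$$\sum_{i\notin E^*}D_i\le C(d^2+\lambda_2p).$$

*If $d\le p-n$, the term $d^2$ can be omitted. The constants here depend only on $\kappa$.*

#### Nodes That Stay Open

Here is the intuition. In a square design, a dense vector of bounded norm fits almost all of the noise. The relaxation admits this vector with $z_i\approx j/p$, at a price of about $\sum_iD_i/j$. Fitting the noise gains about $p$. By Theorem 3.1, the price reaches this level only after about $\sqrt{jp}$ exclusions.

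**Theorem 3.2.** *Let $1\le r\le c\sqrt p/\log p$. W.h.p., the following hold for all nodes with $j\ge1$.*

*(a) If the design is square and $|E|\le c\sqrt{jp}$, the node is open for $h^r_{\rm node}$.*

*(b) If the design is square and $|E|\le cp$, the node is open for $h^r_{\rm root}$ and for $h_{\rm fast}$.*

*(c) If $n\le0.9p$ and $|E|\le cp$, the node is open for $h^r_{\rm node}$.*

#### Nodes That Close

**Theorem 3.3.** *The following hold w.h.p.*

*(a) Every node with $\lambda_F\ge Cj$ is closed for $h_{\rm node}$. Every node with $|F|\le cp$ is closed for all the bounds of Section 2.*

*(b) If $n\ge p+C\sqrt{kp}$, the root is closed for $h_{\rm root}$.*

*(c) If the design is square and $r\ge C\sqrt{kp}$, the root is closed for $h^r_{\rm root}$.*

For fixed $k$, the upper limit on $n-p$ in Theorem 3.2 is therefore tight up to a constant. The limit on $r$ is tight up to a logarithm.

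### 3.2 Branching on Single Features

**Theorem 3.4.** *Let the design be square, let $1\le r\le c\sqrt p/\log p$, and put $\ell=\min\{k,\log p\}$. The following hold w.h.p.*

*(a) For $h\in\{h_{\rm root},h^r_{\rm root},h_{\rm fast}\}$,*
$$e^{-Ck}\binom pk\le N(h)\le\binom pk.$$

*(b) For $h\in\{h_{\rm node},h^r_{\rm node}\}$,*
$$e^{-Ck}\Big(\frac p{k\ell}\Big)^{k/2}\le N(h)\le e^{Ck}\Big(\frac p{k\ell}\Big)^{k/2}.$$
*Branching on the features in index order attains the upper bound.*

*(c) For $h_{\rm node}$, every branching rule yields a search tree with at most $e^{Ck}(p/k)^{3k/4}$ leaves.*

*If instead $p/2\le n\le0.9p$, the estimates in (a) hold w.h.p. for $h_{\rm node}$ and $h^r_{\rm node}$.*

Thus one eigenvalue per node is as good as any small-block convexification, up to a factor $e^{O(k)}$. Part (c) includes OKRidge's own branching rule. Part (a) shows that recomputation does not lower the exponent when it is used only in the fast bound.

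### 3.3 Branching on Groups of Features

Single-feature branching pays for each exclusion with a sibling subtree. We can avoid this cost by splitting the features into $k+1$ groups of nearly equal size. Every $k$-set misses some group. Hence the $k+1$ nodes that each exclude one group contain all feasible solutions, and each of these nodes has a large recomputed eigenvalue.

**Theorem 3.5.** *Let the design be square and $1\le r\le c\sqrt p/\log p$. The following hold w.h.p.*

*(a) For $h\in\{h_{\rm root},h^r_{\rm root},h_{\rm fast}\}$, we have $e^{ck}\le\mathrm{Cov}(h)\le e^{Ck}\log p$.*

*(b) For $h\in\{h_{\rm node},h^r_{\rm node}\}$,*
$$\max\big\{k+1,\ e^{ck^{3/2}/\sqrt p}\big\}\le\mathrm{Cov}(h)\le3k\log p\cdot e^{Ck^{3/2}/\sqrt p}.$$

*(c) If $k\le cp^{1/3}$, the $k+1$ nodes above form a cover for $h_{\rm node}$, for any such partition fixed in advance. Hence $\mathrm{Cov}(h_{\rm node})=k+1$.*

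As $k$ grows, either change alone leaves a certificate of size at least exponential in $k$. For $k\le cp^{1/3}$, the two together make it linear.

## 4 Comparison with the Published Experiments

The benchmark in [15] uses $\Sigma_{il}=\rho^{|i-l|}$, which fits our model with $\kappa=(1+\rho)/(1-\rho)$. It takes $k=10$, $\lambda_2=0.001$, $\tau=10^{-4}$ and SNR 5.

Theorem 3.4(a) holds for every fixed $\tau<1/s$. It therefore predicts that the gap at $n=p$ stalls near $1/s=20\%$. The gaps reported for OKRidge at $n=p=3000$ are 19.45% for $\rho=0.1$ and 19.53% for $\rho=0.3$. Our results are asymptotic, and we ran no experiments.

**Limitations.** We count nodes rather than running time, and we assume that the incumbent is available. The lower bounds also hold for $\tau=0$, but the upper bounds need a fixed $\tau>0$. For OKRidge's own branching rule with recomputation, we only place the exponent between $1/2$ and $3/4$. The lower bounds concern the relaxations of Section 2 at nodes defined by fixing variables. They do not show that these instances are hard for other kinds of certificate.

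## 5 Conclusion

In our model of square Gaussian designs, recomputing the eigenvalue reduces the smallest search tree to about the square root of exhaustive search. No decomposition into small convex blocks improves this exponent. A much larger gain is available from the same bound by excluding whole groups of features.

# Appendix

## A Related Work

**Perspective Formulations.** Extracting the smallest eigenvalue goes back to Frangioni and Gentile [9]. Optimal diagonal extraction appears in [8, 22], and extraction of small blocks in [1, 10]. For sparse ridge regression, the recent relaxation of [11] is equivalent to the optimal perspective relaxation. We make no claim about the different semidefinite relaxation of [5].

Exactness at the root for Gaussian designs is studied in [17], with a ridge penalty that grows with $n$. The methods of [14] solve node relaxations faster, which is a separate question from how many nodes are needed. Eigenvalue relaxations inside BnB are also used for nonconvex quadratic programs [16].

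**Tree Size.** Our counting argument follows Jeroslow [12]. Lower bounds for random knapsack problems [4] and for general disjunctions [7] concern linear programming relaxations. So do the separations between sparse and dense disjunctions in [2]. In our setting, each node can also choose a new convexification based on the data, and Theorem 3.1 is what controls that choice.

**Borrowed Techniques.** Lemma C.3 uses Maurey's sampling argument [18]. Restricted isometries were used in [3] to study sparse approximations of the semidefinite cone, and the proof of Theorem 3.1 is related in spirit. Guessing a large set that the support avoids is the idea behind information set decoding [19].

## B Background Concepts

Let $W$ be an $N\times q$ matrix of independent $\mathcal N(0,1)$ entries, with $N\ge q$. The constants in this section are absolute.

**Fact B.1 [6].** Each of the events $\sigma_{\min}(W)<\sqrt N-\sqrt q-t$ and $\|W\|>\sqrt N+\sqrt q+t$ has probability at most $e^{-t^2/2}$.

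**Fact B.2 [21].** If $q=N$ and $1\le d\le N/2$, the $d$-th smallest singular value of $W$ is at most $Cd/\sqrt N$, with probability at least $1-Ce^{-cd^2}$.

**Fact B.3 [20].** For all $t>0$,
$$\Pr\big[\sigma_{\min}(W)\le t(\sqrt N-\sqrt{q-1})\big]\le(Ct)^{N-q+1}+e^{-cN}.$$

**Fact B.4 [13].** For all $t>0$, $\Pr[\chi^2_m\ge2m+3t]\le e^{-t}$.

## C Derivations and Proofs

### C.1 Two Basic Estimates

Put $\eta_0=\frac12\min\{\tau s,\,1-\tau s\}$. Let $\rho_K$ be the minimum of $\|y-X\beta\|^2$ over $K$-sparse $\beta$.

**Lemma C.1.** *There is a constant $\nu>0$ such that the following hold w.h.p.*

*(i) $\|y\|^2\le2(1+s)n$, $\|X\|^2\le Cn$, and $\rho_{\lceil\nu n\rceil+k}\ge(1-\eta_0/2)n$.*

*(ii) A node with $j\ge1$ is open if $h+\|y\|^2\le\eta_0n$, and closed if $h+\|y\|^2\ge(1-\eta_0)n$.*

*Proof.* W.h.p., $\|\xi\|^2=(1+o(1))n$ and $\|y\|^2=(1+s+o(1))n$. Fact B.1 bounds $\|X\|$.

If $\beta$ is $K$-sparse, then $y-X\beta$ differs from $\xi$ by a combination of $m=K+k$ columns. Apply Fact B.4 to the projection of $\xi$ onto the span of each set of $m$ columns, with $t=m\log(ep/m)+\sqrt n$. A union bound gives, w.h.p.,

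$$\rho_K\ge\|\xi\|^2-5m\log(ep/m)-3\sqrt n.$$

This proves (i) for small $\nu$.

Taking $K=k$ gives $\mathcal L^*+\|y\|^2\ge(1-o(1))n$. Evaluating at $\beta^*$ gives the matching upper bound, since $\|\beta^*\|^2\le\kappa s$. Thus $\mathcal L^*=-(s+o(1))n$, and

$$(1+\tau)\mathcal L^*+\|y\|^2=(1-\tau s+o(1))n.$$

This proves (ii). ∎

For a fixed set $F$, we have $X_F=W\Sigma_F^{1/2}$ with $W$ standard Gaussian. So if $g=n-|F|\ge1$ and $0<t\le1$, Fact B.3 gives a constant $c_1>0$ with

$$\Pr\big[\lambda_F<c_1t^2g^2/p\big]\le t^{g}+e^{-c_1p}.\tag{4}$$

In a square design, $g\ge|E|-\sqrt p$. Taking $t=1/64$, we obtain a constant $c_2>0$ such that every fixed $E$ with $2\sqrt p\le|E|<p$ satisfies

$$\Pr\big[\lambda_F<c_2|E|^2/p\big]\le8^{-|E|}+e^{-c_1p}.\tag{5}$$

### C.2 Proof of Theorem 3.1

We construct a random test vector that vanishes on $E$ and has little curvature. Outside an exceptional set, its covariance is well conditioned on every $r$ coordinates.

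*Step 1: A subspace with little curvature.*

Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Extend $Z$ to an $N\times N$ standard Gaussian matrix, where $N=\max\{n,p\}\le p+d$. By Fact B.2, the extension has norm at most $Cd/\sqrt p$ on some subspace of dimension $2d$. That subspace meets $\mathbb R^p$ in dimension at least $d$. Hence the $d$ smallest eigenvalues of $Z^TZ$ are at most $Cd^2/p$. They vanish if $d\le p-n$.

Let $V$ be the span of the corresponding eigenvectors, chosen uniformly inside the kernel if the kernel has dimension above $d$. By rotation invariance, $V$ is uniformly distributed. We can therefore couple $Z$ with a $d\times p$ standard Gaussian matrix $\Gamma$ whose row space is $V$.

Put $A=\Gamma\Sigma^{-1/2}$. Its rows are independent $\mathcal N(0,\Sigma^{-1})$, and $XA^T=Z\Gamma^T$. Fact B.1 gives $\|\Gamma\|\le3\sqrt p$. So, with probability at least $1-Ce^{-cd}$,

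$$(A^Tw)^TG(A^Tw)\le C(d^2+\lambda_2p)\|w\|^2\quad\text{for all }w\in\mathbb R^d.\tag{6}$$

The term $d^2$ is absent if $d\le p-n$.

*Step 2: The exceptional set.*

For $U\subseteq[p]$, let $P_U$ project $\mathbb R^d$ onto the orthogonal complement of the columns of $A_U$. Call a nonempty set $T$ *bad for $U$* if it is disjoint from $U$, has at most $r$ elements, and satisfies

$$\lambda_{\min}(A_T^TP_UA_T)<d/(16\kappa).$$

Fix disjoint $U$ and $T$ with $|U|\le d/2$ and $1\le|T|\le r$, and condition on $A_U$. Then $A_T=A_UH+W'$ for a deterministic matrix $H$ and a matrix $W'$ with independent centered Gaussian rows. Their covariance is a Schur complement in a principal submatrix of $\Sigma^{-1}$, so it is at least $\mathbf I/\kappa$.

Now $P_UA_T=P_UW'$, and $P_U$ has rank at least $d/2$. Since $r\le d/25$, Fact B.1 with $t=\sqrt d/4$ gives

$$\Pr[T\text{ is bad for }U\mid A_U]\le e^{-d/32}.$$

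Let $q=\lfloor d/(4r)\rfloor$. A *bad chain* is a sequence $E,T_1,\dots,T_q$ with $|E|\le d/4$ in which each $T_i$ is bad for $E\cup T_1\cup\dots\cup T_{i-1}$. All these unions have size at most $d/2$. Revealing the columns in order shows that a fixed sequence is a bad chain with probability at most $e^{-qd/32}$.

There are at most $(p+1)^{d/4+rq}\le(p+1)^{d/2}$ candidate sequences. The assumption $d\ge Cr\log p$ gives $q\ge16\log(p+1)+32$. Hence no bad chain exists, except with probability $e^{-d}$.

Given $E$, repeatedly add a set that is bad for the current union. The process stops in fewer than $q$ steps. The final union $E^*$ has size at most $d/2$, and no set is bad for it.

*Step 3: Testing a decomposition.*

Fix the data and $A$. Draw $w\sim\mathcal N(0,\mathbf I_d)$ and put $u=A^TP_{E^*}w$. This vector vanishes on $E^*\supseteq E$. Its covariance $A^TP_{E^*}A$ is at least $\frac d{16\kappa}\mathbf I$ on every set of at most $r$ coordinates outside $E^*$. For any $r$-block decomposition of $G_F$, it follows that

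$$\frac d{16\kappa}\sum_{i\notin E^*}D_i\le\sum_a\mathbb E[u^TG_au]\le\mathbb E[u^TGu]\le C(d^2+\lambda_2p)\,d.$$

The middle inequality uses $R\succeq0$, and the last uses (6). ∎

### C.3 Proof of Theorem 3.2

We first state two lemmas. The first says that every large set of features can fit the noise.

**Lemma C.2.** *Let $n\le p+\sqrt p$. There are constants $\theta,B>0$ such that, w.h.p., every $J\subseteq[p]$ with $|J|\ge(1-\theta)p$ supports a vector $\beta$ with $\|\beta\|^2\le B$ and $\mathcal L(\beta)+\|y\|^2\le\eta_0n/2$.*

*Proof.* Let $\delta=\eta_0/(12(1+s))$ and $q=n-\lceil\delta n\rceil$. Fix a set $U$ of $q$ features. By joint Gaussianity, $y=X_U\beta'+\xi'$ for some deterministic $\beta'$, where $\xi'\sim\mathcal N(0,v\mathbf I)$ is independent of $X_U$ and $v\le1+s$.

The squared least-squares residual on $U$ is therefore distributed as $v\chi^2_{n-q}$. By Facts B.4 and B.1, there is a constant $c_3>0$ such that both of the following hold, except with probability $2e^{-c_3n}$:

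- the squared residual is at most $4(1+s)\delta n=\eta_0n/3$;
- $\sigma_{\min}(X_U)\ge\delta\sqrt n/(4\sqrt\kappa)$.

Choose $\theta\le\delta/2$ small enough that there are at most $e^{c_3n/2}$ sets $J$. For large $p$, each has at least $q$ elements. Let $U$ be the first $q$ elements of $J$, and take a union bound over $J$.

The least-squares vector on $U$ has norm at most $\|y\|/\sigma_{\min}(X_U)$, which is bounded by a constant $\sqrt B$. Its ridge term is at most $\lambda_2B=O(1)$. ∎

**Lemma C.3.** *Let $j\ge1$, and let $\beta$ be supported on $J\subseteq F\setminus I$, where $|J|>j$. Then the bound (3) is at most $\mathcal L(\beta)+\frac pj\sum_iD_i\beta_i^2$.*

*Proof.* Draw a uniformly random $j$-subset $S$ of $J$. Let $\tilde\beta$ equal $(|J|/j)\beta$ on $S$ and zero elsewhere. Let $\tilde z$ be the indicator of $I\cup S$. Then $(\tilde\beta,\tilde z)\in\mathcal M$ and $\mathbb E\tilde\beta=\beta$.

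Put $\omega=\frac{(j-1)|J|}{j(|J|-1)}\in[0,1]$. Jensen's inequality gives

$$\varphi_a(\beta,\mathbb E\tilde z)\le\mathbb E[\tilde\beta^TG_a\tilde\beta]=\omega\,\beta^TG_a\beta+\Big(\frac{|J|}j-\omega\Big)\sum_i(G_a)_{ii}\beta_i^2.$$

Since $G_a\succeq0$, this is at most $\beta^TG_a\beta+\frac pj\sum_i(G_a)_{ii}\beta_i^2$. Sum over $a$ and evaluate (3) at $(\beta,\mathbb E\tilde z)$. ∎

*A criterion for block bounds.* Put $c_4=\eta_0\theta/(16B)$. Suppose that a node, a decomposition and a set $E^*$ satisfy

$$|E|\le\theta p/4,\qquad|E^*|\le\theta p/4,\qquad\sum_{i\notin E^*}D_i\le c_4jp.\tag{7}$$

Let $J$ consist of the indices outside $E\cup E^*\cup I$ with $D_i\le4c_4j/\theta$. By Markov's inequality and $k\le\theta p/4$, we have $|J|\ge(1-\theta)p$. By Lemmas C.2 and C.3, the bound (3) plus $\|y\|^2$ is at most

$$\eta_0n/2+4c_4Bp/\theta\le\eta_0n.$$

So by Lemma C.1, the node is open if (7) holds for every admissible decomposition.

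*Part (a).* Apply Theorem 3.1 with $d_j=\lfloor a\sqrt{jp}\rfloor$ for each $j\le k$. Choose the constant $a\le1$ so that $C(d_j^2+\lambda_2p)\le c_4jp$ whenever $\lambda_2\le a^2$.

For small enough $c$, our assumptions give $\lambda_2\le a^2$ and $d_j\ge\max\{n-p,Cr\log p\}$. Also $d_j\le p^{3/4}$, and the $k$ failure probabilities sum to $o(1)$. Thus (7) holds whenever $|E|\le d_j/4$.

*Part (b), root decompositions.* Apply Theorem 3.1 with $d=d_1$ to the empty excluded set. The resulting $E^*$ works for every decomposition of $G$. Thus (7) holds at every node with $|E|\le\theta p/4$.

*Part (b), the fast bound.* Put $\lambda'=\lambda_F+\lambda_2$, so that $G_F\succeq\lambda'\mathbf I$. For every $\beta$ supported on $F$,

$$\mathcal L(\beta)-\mathcal L(\hat\gamma)\ge\lambda'\|\beta-\hat\gamma\|^2\ge\lambda'\|\hat\gamma\|^2-2\lambda'\|\beta\|\|\hat\gamma\|.$$

Also $\lambda'\|\hat\gamma\|^2\le\hat\gamma^TG\hat\gamma=-\mathcal L(\hat\gamma)\le\|y\|^2$. Therefore

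$$h_{\rm fast}\le\mathcal L(\hat\gamma)+\lambda'\|\hat\gamma\|^2\le\mathcal L(\beta)+2\sqrt{\lambda'}\,\|\beta\|\|y\|.$$

Apply Theorem 3.1 with $r=1$ and $d=\lfloor bp\rfloor$, for a small constant $b\le\theta$, to the decomposition that extracts $\lambda'\mathbf I$. It gives $\lambda'\le C(b^2p+\lambda_2)$ whenever $|E|\le d/4$. Take $\beta$ from Lemma C.2 with $J=F$. For small $b$ we obtain $h_{\rm fast}+\|y\|^2\le\eta_0n$, so the node is open.

*Part (c).* Take $d=\lfloor\min\{\theta/2,0.1\}\,p\rfloor\le p-n$. Theorem 3.1 gives $\sum_{i\notin E^*}D_i\le C\lambda_2p\le c_4p$. Thus (7) holds whenever $|E|\le d/4$. ∎

### C.4 Proof of Theorem 3.3

Let $\eta=\eta_0/(20(1+s))$. We claim that there is a constant $C_1$ such that, on the event of Lemma C.1, all $\beta$ and all $I$ with $|I|\le k$ satisfy

$$\|y-X\beta\|^2-\eta\|X\beta\|^2+C_1\|\beta_{I^c}\|_1^2\ge(1-\eta_0)n.\tag{8}$$

Let $K=\lceil\nu n\rceil$. Form $\beta'$ by keeping the entries of $\beta$ in $I$ and the $K$ other entries of largest magnitude. Then $\|\beta-\beta'\|^2\le\|\beta_{I^c}\|_1^2/K$. Choose a constant $C_1\ge(1+1/\eta)\|X\|^2/K$. Then

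$$\rho_{K+k}\le\|y-X\beta'\|^2\le(1+\eta)\|y-X\beta\|^2+C_1\|\beta_{I^c}\|_1^2.$$

We also have $\|X\beta\|^2\le2\|y\|^2+2\|y-X\beta\|^2$ and $1-2\eta\ge(1-3\eta)(1+\eta)$. So the left side of (8) is at least

$$(1-3\eta)\rho_{K+k}-2\eta\|y\|^2\ge\rho_{K+k}-5\eta\|y\|^2\ge(1-\eta_0)n.$$

*Part (a).* Every summand in (2) is nonnegative, so we may lower the coefficient $\lambda_F+\lambda_2$ to $\eta\lambda_F$. By Cauchy–Schwarz, $\sum_{i\notin I}\beta_i^2/z_i\ge\|\beta_{I^c}\|_1^2/j$. For $\beta$ supported on $F$, we have $\lambda_F\|\beta\|^2\le\|X\beta\|^2$. Hence

$$h_{\rm node}+\|y\|^2\ge\inf_\beta\Big\{\|y-X\beta\|^2-\eta\|X\beta\|^2+\frac{\eta\lambda_F}j\|\beta_{I^c}\|_1^2\Big\}.$$

By (8), the node is closed if $\lambda_F\ge C_1j/\eta$.

Each of our bounds is at least the minimum of $\mathcal L$ over vectors supported on $F$. So $|F|\le K$ implies $h+\|y\|^2\ge\rho_{K+k}$, and the node is closed.

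*Part (b).* Apply (4) with $F=[p]$ and $t=1/2$, and use (a).

*Part (c).* Let $d=\lceil a\sqrt{kp}\rceil$ for a large constant $a$, and construct $Z$, $V$ and $A$ as in Section C.2. By eigenvalue interlacing and (5) applied to $Z$, the $(d+1)$-st smallest eigenvalue of $Z^TZ$ is at least $c_2d^2/p$ w.h.p. With $\mu=c_2d^2/(\kappa p)$, it follows that

$$\|X\beta\|^2\ge\mu\,\mathrm{dist}(\beta,\mathrm{row}\,A)^2\quad\text{for all }\beta.$$

Since $h^r_{\rm root}$ is nondecreasing in $r$, it suffices to treat $r=\lceil144\kappa^2d\rceil$. Fix a partition of $[p]$ into sets $T$ of size between $r/2$ and $r$. Define the blocks by

$$\beta^TG_T\beta=\eta\mu\,\mathrm{dist}(\beta_T,\mathrm{row}\,A_T)^2.$$

These squared distances sum to at most $\mathrm{dist}(\beta,\mathrm{row}\,A)^2$. Hence the remainder satisfies $R\succeq(1-\eta)X^TX$.

We have $k\log p=o(d)$. So Fact B.1 and a union bound give, w.h.p., $\|A_S\|^2\le9\kappa d$ for every $k$-set $S$, and $A_TA_T^T\succeq\frac r{8\kappa}\mathbf I$ for every block $T$. For $k$-sparse $\beta$, the projection of $\beta_T$ onto $\mathrm{row}\,A_T$ then has squared norm at most $(72\kappa^2d/r)\|\beta_T\|^2\le\|\beta_T\|^2/2$.

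The closed convex function $\frac{\eta\mu}2\sum_{i\in T}\beta_i^2/z_i$ therefore lies below $\beta^TG_T\beta$ on $\mathcal M$, and hence below $\varphi_T$. Summing gives $\sum_T\varphi_T\ge\frac{\eta\mu}{2k}\|\beta\|_1^2$. For large $a$ this coefficient is at least $C_1$, and (8) shows that the root is closed. ∎

### C.5 Proof of Theorem 3.4

*Step 1: Counting paths.*

Label each node of a tree by its word in the letters "select" and "exclude". Given positive integers $m_1\le\dots\le m_k$, consider the words that, for some $j\in[k]$, have $k-j$ selections and fewer than $m_j$ exclusions. This set is closed under taking prefixes. Its size is

$$\Psi=\sum_{j=1}^k\binom{m_j+k-j}{k-j+1}.\tag{9}$$

Suppose that all nodes with $j\ge1$ and $|E|<m_j$ are open. By induction on length, each of these words is then an internal node of every search tree. Hence $N(h)>\Psi$.

*Step 2: Part (a) and the case $n\le0.9p$.*

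By Theorem 3.2(b) and (c), we may take $m_j=\lceil cp\rceil$. The term $j=1$ of (9) is at least $(cp/k)^k\ge e^{-Ck}\binom pk$.

For the upper bound, branch until $|I|=k$ or $|F|=k$. These nodes are closed, and there is one for each $k$-set.

*Step 3: Evaluating (9).*

Let $m_j=\lceil a\sqrt{jp}\rceil$ for a constant $a>0$. Put $i=k-j+1$ and $\Lambda=\log(p/k)$. We use the following three facts:

- $(M/i)^i\le\binom Mi\le(eM/i)^i$ for $M\ge i$;
- $a\sqrt{jp}\le m_j+k-j\le(a+1)\sqrt{jp}$, since $k\le\sqrt p$;
- $1\le(k/x)^x\le e^k$ for $1\le x\le k$.

They show that the $j$-th term of (9) is

$$e^{\pm O(k)}\Big(\frac{jp}{k^2}\Big)^{i/2}=e^{\pm O(k)}\Big(\frac pk\Big)^{k/2}e^{-f(j)/2},\qquad f(j)=(j-1)\Lambda+k\log\frac kj.$$

If $\Lambda\ge k$, then $j-1\ge\log j$ shows that the minimum of $f$ is $f(1)=k\log k$.

If $\Lambda<k$, put $x=j\Lambda/k$. Then $f(j)=k(x-\log x)+k\log\Lambda-\Lambda\ge k\log\Lambda$. The choice $j=\lceil k/\Lambda\rceil$ gives $f(j)\le k+k\log\Lambda$.

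Since $\frac12\log p\le\Lambda\le\log p$, both cases give

$$\Psi=e^{\pm O(k)}\big(p/(k\ell)\big)^{k/2}.$$

With Theorem 3.2(a), this proves the lower bound in (b).

*Step 4: The upper bound in (b).*

Take $a\ge2$ large. Branch in index order, and stop when $j=0$ or $|E|\ge m_j$. This tree does not depend on the data, and it has $\Psi+1$ leaves.

A leaf with $j\ge1$ has $2\sqrt p\le|E|\le m_k=O(p^{3/4})$. For $m\ge2\sqrt p$, at most $\binom{m+k+1}k\le4^m$ leaves have $|E|=m$. By (5) and a union bound, w.h.p. all leaves with $j\ge1$ satisfy

$$\lambda_F\ge c_2|E|^2/p\ge c_2a^2j.$$

For large $a$, Theorem 3.3(a) shows that they are closed.

*Step 5: Part (c).*

Let $m=\lceil ak^{1/4}p^{3/4}\rceil$. Apply (4) with $t=m/(e^3p)$ to every $E$ of size $m$. Since $m=O(p^{7/8})$, the total failure probability is at most

$$(ep/m)^m\big(t^{m-\sqrt p}+e^{-c_1p}\big)\le e^{-2m+O(\sqrt p\log p)}+o(1)=o(1).$$

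Otherwise, $\lambda_F\ge cm^4/p^3\ge ca^4k$ for all these sets. By interlacing, the same holds for their supersets. For large $a$, every node with $|E|\ge m$ is therefore closed.

Consequently every node at depth $m+k$ is closed, whatever the branching rule. A tree of that depth with at most $k$ selections per path has at most $\sum_{i\le k}\binom{m+k}i\le e^{Ck}(p/k)^{3k/4}$ leaves. ∎

### C.6 Proof of Theorem 3.5

*Lower bounds.* A node contains a uniformly random $k$-set with probability at most

$$(k/p)^{k-j}e^{-j|E|/p}.\tag{10}$$

In (a), Theorem 3.2(b) shows that a closed node has $j=0$ or $|E|>cp$. So (10) is at most $e^{-ck}$.

In (b), Theorem 3.2(a) shows that a closed node has $j=0$ or $|E|>c\sqrt{jp}$. If $j\ge k/2$, the second factor of (10) is at most $e^{-ck^{3/2}/\sqrt p}$ after adjusting $c$. If $j<k/2$, the first factor is at most $e^{-k/2}$, which satisfies the same bound. In both parts, the probabilities (10) must sum to at least one over a cover. This gives the exponential lower bounds.

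Now suppose that a cover in (b) has at most $k$ nodes, of which $q$ have $j=0$. Pick one excluded feature from each of the other nodes. This gives a set of at most $k-q$ features, and no $k$-set extending it lies in any of those nodes.

If $q=0$, every extension is uncovered. If $q\ge1$, there are at least $p-k+1>k$ extensions, and each node with $j=0$ covers only one $k$-set. Both cases are contradictions, so $\mathrm{Cov}(h)\ge k+1$.

*Upper bounds.* Suppose that a random set $F$ contains each fixed $k$-set with probability at least $\pi$. Among $\lceil2k\log p/\pi\rceil$ independent copies, the expected number of uncovered $k$-sets is at most $p^ke^{-2k\log p}<1$. So some family of this size, independent of the data, contains all $k$-sets. We use its members as nodes with $I=\emptyset$.

For (a), take $F$ uniform of size $\lfloor cp\rfloor$. Then $\pi=(c/2)^k$ is valid, and Theorem 3.3(a) closes all the nodes.

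For (b), take $E$ uniform of size $m=\lceil a\sqrt{kp}\rceil$, with $a$ a large constant. For large $p$ we may take $\pi=e^{-2km/p}$, which gives a family of the stated size. This size is $e^{o(m)}$. By (5) and a union bound, w.h.p. every member has $\lambda_F\ge c_2a^2k$. Theorem 3.3(a) closes them all.

For (c), the assumption $k\le cp^{1/3}$ gives $\lfloor p/(k+1)\rfloor\ge m$. Apply (5) to each of the $k+1$ groups, and use Theorem 3.3(a). ∎
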